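# The Exact Order of the Rademacher Complexity of Margin Multi-category Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast can the Rademacher complexity of a margin classifier grow with the number $C$ of categories when only the fat-shattering dimensions of its scores are controlled? We answer this question up to constant factors, jointly in $C$, the sample size $m$ and the margin $\gamma$. The answer is a sum of two integrals, only one of which involves $\ln C$. When the dimensions grow like $\epsilon^{-2}$, as for kernel machines, the resulting bound is $O(\sqrt{C/m}\,\ln m)$, with no factor $\ln C$. The proof rests on a new way of approximating the largest competing score.

## 1 Introduction

A guaranteed risk for a margin multi-category classifier is usually obtained by bounding a Rademacher complexity, and the difficulty is to lose as little as possible in the number $C$ of categories. Suppose that the fat-shattering dimensions of the scores grow at most like $\epsilon^{-d}$. Guermeur [1] obtained a bound sublinear in $C$. Musayeva, Lauer and Guermeur [2, 3] reduced the dependency to $\sqrt C$ times powers of logarithms. Related bounds, also with extra logarithms, follow from the contraction inequality of Foster and Rakhlin [4] and from the work of Attias and Kontorovich [5] on maxima of function classes. Here we give matching upper and lower bounds, under a more general hypothesis that lets the categories have different capacities. The most notable case is the critical exponent $d=2$, where $\ln C$ turns out not to multiply the entropy integral.

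We keep the framework of [2]. The categories form the set $[\![1,C]\!]$ with $C\geqslant3$, and $((X_i,Y_i))_{1\leqslant i\leqslant m}$ is an i.i.d. sample from a distribution $P$ on $\mathcal X\times[\![1,C]\!]$.

**Definition 1 (Classifiers and margin functions).** *Let $\mathcal G=\prod_{k=1}^C\mathcal G_k$, where each $\mathcal G_k$ consists of functions from $\mathcal X$ into $[-M_{\mathcal G},M_{\mathcal G}]$. For $\gamma\in(0,1]$, the class $\mathcal F_{\mathcal G,\gamma}$ consists of the functions*
$$f_{g,\gamma}(x,y)=\max\Big(0,\min\Big(\gamma,\tfrac12\big(g_y(x)-\max_{k\neq y}g_k(x)\big)\Big)\Big),\qquad g\in\mathcal G.$$

Let $\sigma$ be uniform on $\{-1,1\}^m$. The empirical Rademacher complexity of a class $\mathcal F$ on $z_1,\dots,z_m$ is $\hat R_m(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(z_i)$, and $R_m(\mathcal F)$ is its expectation over the sample. The capacity term of the guaranteed risk in Theorem 5 of [1] is $\frac2\gamma R_m(\mathcal F_{\mathcal G,\gamma})$.

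Points $t_1,\dots,t_n$ are $\epsilon$-shattered by $\mathcal F$ if, for some $b\in\mathbb R^n$, every $s\in\{-1,1\}^n$ admits an $f\in\mathcal F$ with $s_i(f(t_i)-b_i)\geqslant\epsilon$ for all $i$. The largest such $n$ is $\epsilon\text{-dim}(\mathcal F)$. This dimension is subadditive over a partition of the domain. It does not increase when each value $f(t)$ is passed through a nondecreasing 1-Lipschitz map depending on $t$. The assumption made in [1, 2, 3] is the following.

**Hypothesis 1.** *There are $K,d>0$ such that $\epsilon\text{-dim}(\mathcal G_k)\leqslant K\epsilon^{-d}$ for all $k$ and all $\epsilon>0$.*

For $\epsilon>M_{\mathcal G}$ the inequality is automatic. We work under a more general assumption.

**Hypothesis 2.** *For all $k$ and all $\epsilon>0$, $\epsilon\text{-dim}(\mathcal G_k)\leqslant K_k\varphi(\epsilon)$. Here $K_k>0$, and $\varphi$ is a positive function such that, for some $0<d_1\leqslant d_2$,*
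$$\forall\epsilon>0,\ \forall\lambda\geqslant1,\qquad\lambda^{d_1}\leqslant\frac{\varphi(\epsilon)}{\varphi(\lambda\epsilon)}\leqslant\lambda^{d_2}.\tag{1}$$

Such a $\varphi$ is a continuous decreasing bijection of $(0,\infty)$. The categories will enter our bounds only through
$$V=\sum_{k=1}^CK_k\qquad\text{and}\qquad\Lambda=\sum_{k=1}^C\frac{K_k}V\ln\frac{eV}{K_k}\in[1,\ln(eC)].$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $d_1$ and $d_2$.

The pathway of [1, 2, 3] bounds the metric entropy of $\mathcal F_{\mathcal G,\gamma}$ at each scale separately. It therefore pays at every scale for identifying the best competitor of each example. We pay for this essentially once, at the scale of the gap between that competitor and the best member of a random subset of the categories. Different scales then concern disjoint sets of examples, and their costs add in squares.

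Several ingredients are borrowed. The entropy estimate for a single class is due to Rudelson and Vershynin [6]. The nested random subsets are in the manner of Clarkson and Shor [7], and the reweighting of badly handled examples comes from boosting. Chaining with mutual information is taken from [8, 9]. In the lower bound, the use of lines to produce a factor $\ln C$ goes back to work on $k$-fold unions [10, 11].

## 2 Approximation of the largest competing score

We use Inequality (2.10) of [6] with $p=6$ and $q=\infty$ (see also Theorem 2 of [3]). It provides absolute constants $c,c'>0$ with the following property. If $\mathcal F$ is a class of $[-1,1]$-valued functions on a finite probability space and $0<u<1/2$, then every $u$-separated subset $\mathcal F'$ of $\mathcal F$ in $L_6$ satisfies
$$\ln|\mathcal F'|\leqslant c\cdot(c'u)\text{-dim}(\mathcal F)\cdot\ln(1/u).\tag{2}$$
Our first lemma is Theorem 1.3 of [6], with the regularity imposed on a majorant of the dimension.

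**Lemma 1.** *Let $\mathcal F$ be a finite class on a finite probability space $(\mathcal T,\mu)$, with $\epsilon\text{-dim}(\mathcal F)\leqslant K\varphi(\epsilon)$ for all $\epsilon>0$. For every $\epsilon>0$, there is a partition $\mathcal P$ of $\mathcal F$ into cells of $L_2(\mu)$-diameter at most $\epsilon$, with $\ln|\mathcal P|\lesssim K\varphi(\epsilon)$.*

*Proof.* By downward induction on $s\geqslant0$, we build partitions $\mathcal P_s$ such that $\mu\{|f-f'|>2^s\epsilon\}\leqslant8^{-s}$ whenever $f$ and $f'$ share a cell. For large $s$, one cell suffices.

Given a cell of $\mathcal P_{s+1}$, fix a member $f_0$ and truncate the functions $(f-f_0)/(2^{s+1}\epsilon)$ to $[-1,1]$. Let $u=2^{-s/2}/8$. By (2), the cell splits into parts on which the truncated functions have $L_6$-diameter at most $2u$. The logarithm of the number of parts is
$$\lesssim(s+1)K\varphi(c'2^{s/2-2}\epsilon)\lesssim(s+1)2^{-sd_1/2}K\varphi(\epsilon).$$
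Within a part, Markov's inequality gives $\mu\{|f-f'|>2^s\epsilon\}\leqslant2\cdot8^{-s-1}+(4u)^6\leqslant8^{-s}$, as required.

Summing over $s$ gives $\ln|\mathcal P_0|\lesssim K\varphi(\epsilon)$. The cells of $\mathcal P_0$ have squared diameter at most $\epsilon^2(1+\sum_s4^{s+1}8^{-s})=9\epsilon^2$. Replace $\epsilon$ by $\epsilon/3$. $\square$

The next lemma locates a function with respect to a measure that is not known in advance.

**Lemma 2.** *Let $\mathcal F$ and $\mu$ be as in Lemma 1, and let $\epsilon>0$, $\eta\in(0,1)$ and $A\geqslant1$. To every $f\in\mathcal F$ and every probability $\pi\leqslant A\mu$, one can associate a random set $W\subseteq\mathcal F$ such that:*

*(i) $f\in W$, and $\pi\{|f-f'|>\epsilon\}\leqslant\eta$ for all $f'\in W$;*

*(ii) the law of $W$ is at most $e^H\nu$, where $\nu$ is a probability that does not depend on $(f,\pi)$ and $H=c(\eta,d_1,d_2)K\varphi(\epsilon)\ln(eA)$.*

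*Proof.* If $K\varphi(\epsilon/2)<1$, no point is $\epsilon/2$-shattered. Then $|f-f'|<\epsilon$ everywhere, and $W=\mathcal F$ works. So assume $K\varphi(\epsilon)\geqslant2^{-d_2}$.

Let $\epsilon'=\eta\epsilon/16$. For each tuple $\mathbf t$ of points, with empirical measure $\mu_{\mathbf t}$, Lemma 1 gives a partition $\mathcal P_{\mathbf t}$ into at most $e^{H'}$ cells of $L_2(\mu_{\mathbf t})$-diameter at most $\epsilon'$, where $H'\asymp K\varphi(\epsilon')$. Put $n=\lceil512H'/\eta^2\rceil$ and
$$\Delta(\mathbf t)=\max_{f'\in\mathcal F}\int\min(|f-f'|,\epsilon)\,d(\pi-\mu_{\mathbf t})\geqslant0.$$
For $\mathbf t\sim\pi^n$, symmetrization and the maximal inequality for finite classes give
$$\mathbb E\Delta\leqslant2\big(\epsilon'+\epsilon\sqrt{2H'/n}\big)\leqslant\eta\epsilon/4.$$
Hence $\Delta\leqslant\eta\epsilon/2$ with probability at least $1/2$. Draw $\mathbf t$ from $\pi^n$ conditioned on this event, and let $W$ be the cell of $f$ in $\mathcal P_{\mathbf t}$.

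For $f'\in W$ we have $\int\min(|f-f'|,\epsilon)\,d\pi\leqslant\epsilon'+\eta\epsilon/2\leqslant\eta\epsilon$, which gives (i). For (ii), let $\nu$ be the law of a uniformly chosen cell of $\mathcal P_{\mathbf t}$ when $\mathbf t\sim\mu^n$. The law of $W$ is at most $2A^ne^{H'}\nu$. $\square$

Now fix a sample $((x_i,y_i))_{i\leqslant m}$, and let $g\in\mathcal G$ be an arbitrary function of $\sigma$. We wish to approximate the random vector
$$M(i)=\max_{k\neq y_i}g_k(x_i).$$
For a random vector $u\in\mathbb R^m$, write $\|u\|=(\mathbb E\frac1m\sum_iu(i)^2)^{1/2}$. Mutual information is denoted by $I$. For $j\in\mathbb Z$, define a coarse scale $\epsilon_j$ and a fine scale $\tau_j$ by
$$\varphi(\epsilon_j)=4^j\varphi(\gamma),\qquad\varphi(\tau_j)=4^j\Lambda\varphi(\gamma).$$
Then $\epsilon_0=\gamma$ and, by (1),
$$\tau_j\leqslant\epsilon_j\leqslant\Lambda^{1/d_1}\tau_j,\qquad\frac{\epsilon_j}{\epsilon_{j+1}},\ \frac{\tau_j}{\tau_{j+1}}\in\big[4^{1/d_2},4^{1/d_1}\big].\tag{3}$$

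**Lemma 3.** *Assume Hypothesis 2 and let $N\geqslant0$. There are finitely valued random variables $T_0,\dots,T_N$, each a function of the next, and vectors $v_n$ determined by $T_n$, such that*
$$I(\sigma;T_n)\lesssim4^nV\Lambda\varphi(\gamma)$$
*and*
$$\sum_{n=0}^N2^n\|M-v_n\|\lesssim B_N:=\sum_{j=0}^N2^j\tau_j+\Big(\sum_{j=0}^N4^j\epsilon_j^2\Big)^{1/2}.$$

*Proof.* **Random subsets.** Add a dummy category $0$ with $K_0=0$. Set $G_{ik}=-M_{\mathcal G}$ for $k\in\{0,y_i\}$, and $G_{ik}=g_k(x_i)$ otherwise. The array $G$ takes finitely many values. The possible values of its column $k$ form a class on $[\![1,m]\!]$ whose $\epsilon$-dimension is at most $K_k\varphi(\epsilon)$.

Let $h\geqslant5$ be the least integer with $4^{h/d_2}\geqslant20$, and put
$$a=2\cdot4^h,\qquad\theta=4^{-1/d_1}/8,\qquad Q=\lceil\log_aC\rceil.$$
Let $S_0=[\![0,C]\!]$ and $S_Q=\{0\}$. For $0<q<Q$, form $S_q$ by keeping $0$ and keeping each other element of $S_{q-1}$ with probability $1/a$, independently of everything else. Define
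$$M_q(i)=\max_{k\in S_q}G_{ik},\qquad D_q=M_q-M_{q+1}\geqslant0,$$
so that $M_0=M$. For every $i$ and every $q<Q$,
$$\mathbb E\,\big|\{k\in S_q:G_{ik}>M_{q+1}(i)\}\big|\leqslant a.\tag{4}$$
Indeed, for $q<Q-1$, sort $S_q\setminus\{0\}$ by decreasing score. The elements counted in (4) precede the first one kept, so their expected number is at most $\sum_{l\geqslant1}(1-1/a)^l<a$. For $q=Q-1$, use $\mathbb E|S_q\setminus\{0\}|=Ca^{1-Q}\leqslant a$.

**The record.** We build a record, which initially contains the sets $S_q$. Choose $n_0<-hQ$ such that $\epsilon_{n_0+hQ}\geqslant2M_{\mathcal G}$. The construction proceeds in rounds $n=n_0+1,\dots,N$. Round $n$ consists of the steps $(n,q)$ for $q=Q-1,\dots,0$, in this order.

Step $(n,q)$ extends the record. It produces a map $\kappa_{n,q}:[\![1,m]\!]\to S_q$ and a vector $v_{n,q}$, both determined by the record. Writing $G[\kappa](i)=G_{i\kappa(i)}$, we measure their quality by
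$$\delta_{n,q}=\|M_q-G[\kappa_{n,q}]\|+\|G[\kappa_{n,q}]-v_{n,q}\|.$$
For $n=n_0$ or $q=Q$, set $\kappa_{n,q}\equiv0$ and $v_{n,q}\equiv-M_{\mathcal G}$. Thus $\delta_{n,Q}=0$ and $\delta_{n_0,q}\leqslant\epsilon_{n_0+hq}$. We take $T_n$ to be the record after round $n$, and $v_n=v_{n,0}$.

**Step $(n,q)$.** Write $j=n+hq$, $\epsilon=\epsilon_j$ and $\tau=\tau_j$. Let $k^*(i)$ be the smallest maximizer of $G_{ik}$ over $S_q$, and let
$$r=\min\big(D_q,\ M_q-G[\kappa_{n-1,q}]\big).$$
The step has three parts. All draws use fresh randomness.

(A) For each $k\in S_q\setminus\{0\}$ and each $s\geqslant0$ with $2^s\epsilon<2M_{\mathcal G}$, let
$$\mathcal I_{s,k}=\{i:k^*(i)=k,\ 2^s\epsilon<D_q(i)\leqslant2^{s+1}\epsilon\},\qquad\lambda_{s,k}=2^{-s-1}\tau^2K_k/V.$$
Let $\pi_{s,k}$ be the probability on $[\![1,m]\!]$ proportional to $r^2\mathbf 1_{\mathcal I_{s,k}}+\lambda_{s,k}$. By (3), its density with respect to the uniform measure is at most
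$$A_{s,k}=1+8^{s+1}\Lambda^{2/d_1}V/K_k.$$
Apply Lemma 2 to column $k$ of $G$ and to $\pi_{s,k}$, at scale $2^{s-1}\epsilon$ and with $\eta=\theta^2$. Append the resulting set $W_{s,k}$ to the record.

(B) Draw $G'$ from the conditional law of $G$ given the current record, and append it. Let $M'_{q+1}(i)=\max_{k\in S_{q+1}}G'_{ik}$, and form the lists
$$\mathcal L(i)=\{\kappa_{n-1,q}(i),\ \kappa_{n,q+1}(i)\}\cup\{k\in S_q:G'_{ik}>M'_{q+1}(i)\}.$$
The arrays $G'$ and $G$ have the same joint law with the record preceding this draw. Hence column $k$ of $G'$ lies almost surely in every $W_{s,k}$. For the same reason, (4) and the triangle inequality through $v_{n,q+1}$ give
$$\mathbb E|\mathcal L(i)|\leqslant a+2,\qquad\|M'_{q+1}-M_{q+1}\|\leqslant2\delta_{n,q+1}.\tag{5}$$

(C) Restrict the possible values of $G$ to the set of pairs $\{(i,k):k\in\mathcal L(i)\}$, equipped with the uniform measure. By subadditivity, Lemma 1 applies with $K=\sum_{k\in S_q}K_k$. Use it at scale $\tau$, and append the cell of $G$. Let $\bar G$ be a fixed member of that cell. Let $\kappa_{n,q}(i)$ maximize $\bar G_{ik}$ over $k\in\mathcal L(i)$, and set $v_{n,q}=\bar G[\kappa_{n,q}]$.

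**Information.** We use the chain rule. The sets $S_q$ are independent of $\sigma$, and $G'$ is independent of $\sigma$ given the preceding record, so neither contributes. Given $\sigma$ and the preceding record, the law of $W_{s,k}$ satisfies Lemma 2(ii). It therefore contributes at most the corresponding $H$. Part (C) contributes at most the expected logarithm of the number of cells.

Since $\mathbb P(k\in S_q)=a^{-q}$ for $k\geqslant1$, step $(n,q)$ contributes
$$\lesssim a^{-q}\sum_{k=1}^CK_k\Big[\varphi(\epsilon)\sum_{s\geqslant0}2^{-sd_1}\Big(s+\ln\frac{e\Lambda V}{K_k}\Big)+\varphi(\tau)\Big]\lesssim a^{-q}V\Lambda\varphi(\epsilon)=2^{-q}4^nV\Lambda\varphi(\gamma).$$
Summing over $q$ and over the rounds up to $n$ proves the first claim.

**Error of one step.** Let $\mathcal E$ be the union over $(s,k)$ of the sets $\{i\in\mathcal I_{s,k}:|G_{ik}-G'_{ik}|>2^{s-1}\epsilon\}$. By Lemma 2(i),
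$$\frac1m\sum_{i\in\mathcal E\cap\mathcal I_{s,k}}r(i)^2\leqslant\theta^2\Big(\frac1m\sum_{i\in\mathcal I_{s,k}}r(i)^2+\lambda_{s,k}\Big).$$
The sets $\mathcal I_{s,k}$ partition $\{D_q>\epsilon\}$, and $\sum\lambda_{s,k}\leqslant\tau^2$. Consequently,
$$\|r\mathbf 1_{\mathcal E}\|\leqslant\theta(\delta_{n-1,q}+\tau).\tag{6}$$

The quantity $M_q(i)-\max_{k\in\mathcal L(i)}G_{ik}$ vanishes if $k^*(i)\in\mathcal L(i)$. Because of the first two elements of the list, it is always at most $r(i)+M_{q+1}(i)-G[\kappa_{n,q+1}](i)$. Suppose now that $k^*(i)\notin\mathcal L(i)$, $D_q(i)>\epsilon$ and $i\notin\mathcal E$. Then
$$M'_{q+1}(i)\geqslant G'_{ik^*(i)}\geqslant M_q(i)-D_q(i)/2=M_{q+1}(i)+D_q(i)/2.$$
Since $r\leqslant D_q$, we obtain in all cases the pointwise bound
$$M_q-\max_{k\in\mathcal L(\cdot)}G_{\cdot k}\leqslant\big(M_{q+1}-G[\kappa_{n,q+1}]\big)+r\mathbf 1_{\mathcal E}+D_q\mathbf 1_{\{D_q\leqslant\epsilon\}}+2|M'_{q+1}-M_{q+1}|.$$

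Let $\zeta(i)=\max_{k\in\mathcal L(i)}|G_{ik}-\bar G_{ik}|$. Part (C) and (5) give $\|\zeta\|^2\leqslant(a+2)\tau^2$. Moreover, $G[\kappa_{n,q}]$ is within $2\zeta$ of the best score on the list, and within $\zeta$ of $v_{n,q}$. Together with (5) and (6), this yields
$$\delta_{n,q}\leqslant\theta\,\delta_{n-1,q}+5\,\delta_{n,q+1}+c_0\tau_j+u_{j,q},\qquad u_{j,q}=\|D_q\mathbf 1_{\{D_q\leqslant\epsilon_j\}}\|,\tag{7}$$
where $c_0=1+3\sqrt{a+2}$.

**Summation.** By (3), $\theta\epsilon_{j-1}\leqslant\epsilon_j/8$ and $5\epsilon_{j+h}\leqslant\epsilon_j/4$. Induction along the steps therefore gives
$$\delta_{n,q}\leqslant2(c_0+1)\,\epsilon_{n+hq}.\tag{8}$$

We now use the fact that each gap $D_q(i)$ belongs to a single scale. For $i$ uniform on $[\![1,m]\!]$, let $p_l=\mathbb P(\epsilon_{l+1}<D_q(i)\leqslant\epsilon_l)$ for $0\leqslant l<N$, and let $p_N=\mathbb P(D_q(i)\leqslant\epsilon_N)$. Then $\sum_lp_l\leqslant1$ and $u_{j,q}\leqslant\sum_{l=j}^N\epsilon_l\sqrt{p_l}$. By the Cauchy–Schwarz inequality,
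$$\sum_{j=0}^N2^ju_{j,q}\leqslant2\sum_{l=0}^N2^l\epsilon_l\sqrt{p_l}\leqslant2\Big(\sum_{l=0}^N4^l\epsilon_l^2\Big)^{1/2}.\tag{9}$$

Let $\Sigma_q=\sum_{j=0}^N2^j\delta_{j-hq,q}$. Multiply (7) by $2^j$ and sum over $j\in[\![0,N]\!]$, with $n=j-hq$. Two kinds of terms fall outside $\Sigma_q$ and $\Sigma_{q+1}$: the first term of (7) for $j=0$, and the second one for $j>N-h$. By (8), their total is $\lesssim\epsilon_0+2^N\epsilon_N\leqslant2B_N$. Using (9), we get
$$\Sigma_q\leqslant2\theta\,\Sigma_q+5\cdot2^{-h}\,\Sigma_{q+1}+c_1B_N\leqslant\tfrac14\Sigma_q+\tfrac14\Sigma_{q+1}+c_1B_N,$$
with $c_1\lesssim1$. Since $\Sigma_Q=0$, downward induction gives $\Sigma_0\leqslant2c_1B_N$. Finally, $\|M-v_n\|\leqslant\delta_{n,0}$. $\square$

## 3 Optimal dependency on the number of categories

Chaining along the approximations of Lemma 3 leads to two integrals:
$$\Psi_1=\int_0^\gamma\min\Big\{1,\sqrt{\frac{V\varphi(\epsilon)}m}\Big\}\,d\epsilon,\qquad\Psi_2=\Big(\int_0^\gamma\min\Big\{1,\frac{V\Lambda\varphi(\epsilon)}m\Big\}\,\epsilon\,d\epsilon\Big)^{1/2}.$$

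**Theorem 1.** *Let $C\geqslant3$, $m\geqslant1$ and $\gamma\in(0,1]$.*

*(a) Under Hypothesis 2, on every sample of size $m$,*
$$\hat R_m(\mathcal F_{\mathcal G,\gamma})\lesssim\Psi_1+\Psi_2.$$

*(b) Let $\varphi$ satisfy (1), and let $K_k\varphi(\gamma)\geqslant1$ for all $k$. Then there are a space $\mathcal X$, a distribution $P$ and a class $\mathcal G$ satisfying Hypothesis 2 with $M_{\mathcal G}=1$, such that*
$$R_m(\mathcal F_{\mathcal G,\gamma})\gtrsim\Psi_1+\Psi_2.$$

*Proof of (a).* If $V\Lambda\varphi(\gamma)\geqslant m$, then $\Psi_2=\gamma/\sqrt2$ and the claim is trivial. Otherwise, choose $N$ such that $m\leqslant4^NV\Lambda\varphi(\gamma)<4m$. Let $g\in\mathcal G$ be any function of $\sigma$, and put $f(i)=f_{g,\gamma}(x_i,y_i)$. It suffices to bound $\frac1m\mathbb E\langle\sigma,f\rangle$.

For a finitely valued $T$, the independence of the $\sigma_i$ and Pinsker's inequality give
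$$I(\sigma;T)\geqslant\sum_iI(\sigma_i;T)\geqslant\tfrac12\sum_i\mathbb E\big(\mathbb E[\sigma_i\mid T]^2\big).$$
Hence, for every vector $u$ determined by $T$,
$$\tfrac1m\mathbb E\langle\sigma,u\rangle\leqslant\|u\|\sqrt{2I(\sigma;T)/m}.\tag{10}$$

The possible values of $(g_{y_i}(x_i))_i$ form a class of $\epsilon$-dimension at most $V\varphi(\epsilon)$. Apply Lemma 1 to it at scale $\tau_n$, and let $w_n$ be a fixed member of the cell containing $(g_{y_i}(x_i))_i$. Take $T_n$ and $v_n$ from Lemma 3. Let $f_n$ be the truncation of $(w_n-v_n)/2$ to $[0,\gamma]$, and let $f_{-1}=0$. Then
$$\|f-f_n\|\leqslant\tau_n+\|M-v_n\|\quad(n\geqslant0),\qquad\|f-f_{-1}\|\leqslant\epsilon_0.$$
The increment $f_n-f_{n-1}$ is determined by $(T_n,w_0,\dots,w_n)$. The mutual information of this tuple with $\sigma$ is $\lesssim4^nV\Lambda\varphi(\gamma)\lesssim4^{n-N}m$. By (10) and Lemma 3,
$$\tfrac1m\mathbb E\langle\sigma,f\rangle\lesssim\|f-f_N\|+\sum_{n=0}^N2^{n-N}\|f_n-f_{n-1}\|\lesssim2^{-N}B_N.$$

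Let $0\leqslant j\leqslant N$. The minimum in $\Psi_1$ is at least $2^{j-N}$ on $[\tau_{j+1},\tau_j]$, and the minimum in $\Psi_2$ is at least $4^{j-N}$ on $[\epsilon_{j+1},\epsilon_j]$. By (3), it follows that $2^{-N}B_N\lesssim\Psi_1+\Psi_2$. $\square$

*Proof of (b).* We build one example for each integral. The better of the two proves the claim.

For a set of probability $p$, let $\xi$ be the sum of the $\sigma_i$ over the examples falling in it. Then $\mathbb E\xi^2=mp$ and $\mathbb E\xi^4\leqslant mp+3(mp)^2$. By Hölder's inequality,
$$\mathbb E|\xi|\geqslant(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}\geqslant\tfrac12\min(mp,\sqrt{mp}).\tag{11}$$
Let $\alpha_j=2^{-j}\gamma$ for $j\geqslant1$. By (1), there is $b\in(0,1/2]$, depending only on $d_1$, such that
$$\forall\epsilon>0,\qquad\sum_{j:\,2b\alpha_j>\epsilon}\varphi(\alpha_j)\leqslant\varphi(\epsilon).\tag{12}$$

**First integral.** Let $\mathcal X=[\![1,C]\!]\times[0,1)$. Take $Y=k$ with probability $K_k/V$, and $X$ uniform on $\{Y\}\times[0,1)$. The functions of $\mathcal G_k$ vanish outside $\{k\}\times[0,1)$, and on that set they have the form $\sum_{j=1}^Jb\alpha_j\chi_j$. Here $\chi_j$ is any $\{0,1\}$-valued function constant on each of $\lfloor K_k\varphi(\alpha_j)\rfloor$ equal intervals.

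The terms with $2b\alpha_j\leqslant\epsilon$ add up to a value in $[0,\epsilon]$. An $\epsilon$-shattered set is therefore $\epsilon/2$-shattered by the linear span of the other terms. By (12), this span has dimension at most $K_k\varphi(\epsilon)$, so Hypothesis 2 holds.

Almost surely $f_{g,\gamma}(X,Y)=g_Y(X)/2$, and the value of each $\chi_j$ on each interval can be optimized separately. By (11),
$$R_m(\mathcal F_{\mathcal G,\gamma})\gtrsim\sum_{j=1}^J\alpha_j\sum_{k=1}^C\frac{K_k}V\min\Big\{1,\sqrt{\frac{V\varphi(\alpha_j)}m}\Big\}.$$
For $J$ large enough, the right-hand side is at least $\Psi_1/2$.

**Second integral.** The integrand $\psi$ of $\Psi_1$ is nonincreasing, so $\epsilon\psi(\epsilon)\leqslant\Psi_1$ and $\Psi_2^2\leqslant\Lambda\Psi_1^2$. We may therefore assume that $\Lambda$ exceeds a large absolute constant.

For $l\geqslant0$, let
$$\Gamma_l=\{k:2^{-l-1}<K_k/V\leqslant2^{-l}\},\qquad\omega_l=\sum_{k\in\Gamma_l}K_k/V\leqslant2^{-l}|\Gamma_l|.$$
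Call $\Gamma_l$ *large* if $l\geqslant4$ and $|\Gamma_l|\geqslant2^{l/2}$. We have $\Lambda\leqslant\sum_l(l+2)\omega_l$, and the groups that are not large contribute at most an absolute constant to this sum. Hence
$$\sum_{l:\ \Gamma_l\text{ large}}l\,\omega_l\gtrsim\Lambda.\tag{13}$$

For a large group $\Gamma_l$, let $L$ be the largest integer with $2^L<|\Gamma_l|$. Then $L\geqslant l/4$ and $2^L\geqslant|\Gamma_l|/2$. Let $\mathbb F$ be the field with $2^L$ elements, and let $t_1,\dots,t_L\in\mathbb F$ be distinct. A *block* is a copy of $[\![1,L]\!]\times\mathbb F$. Its lines of slope $k\in\mathbb F$ are the $2^L$ disjoint sets
$$\{(s,v+kt_s):1\leqslant s\leqslant L\},\qquad v\in\mathbb F.$$
Lines of different slopes share at most one point.

Identify $2^L$ categories of $\Gamma_l$ with the slopes, and use one further category of $\Gamma_l$ as the label of all points of the block. On a block of *height* $\beta\leqslant\gamma$, the scores are as follows:

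- the label has the constant score $\beta$;
- the category of slope $k$ has score $\beta\mathbf 1_\ell$, where $\ell$ is either empty or any line of slope $k$;
- all other categories have score $0$.

The margin function is thus $0$ on the union of the chosen lines and $\beta/2$ elsewhere. No category shatters two points of a block.

Let $\xi_z$ be the sum of the $\sigma_i$ over the examples located at the point $z$, and give it a random sign when it vanishes. The signs are independent, uniform, and independent of the magnitudes $|\xi_z|$. For each slope, choose the line whose signs are all negative if there is exactly one such line, and choose the empty set otherwise. The number $U_z$ of chosen lines through $z$ satisfies
$$\mathbb EU_z=(1-2^{-L})^{2^L-1}\geqslant e^{-1},\qquad\mathbb EU_z^2\leqslant1+2^{2L}2^{-(2L-1)}=3.$$
So $\mathbb P(U_z>0)\geqslant1/(3e^2)$. Since $\mathbb E\xi_z=0$, the block contributes at least $\frac\beta{6e^2}\sum_z\mathbb E|\xi_z|$ to $mR_m(\mathcal F_{\mathcal G,\gamma})$.

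Let $\rho_j=\min\{1,V\Lambda\varphi(\alpha_j)/m\}$, and let $J$ be the first index with $\rho_J=1$. For each $j\leqslant J$ and each large $\Gamma_l$, take $\lfloor\varphi(\alpha_j)\min_{k\in\Gamma_l}K_k\rfloor$ blocks of height $b\alpha_j$. Let $\mathcal X$ be the disjoint union of all these blocks, with the lines chosen freely on each one.

A set $\epsilon$-shattered by $\mathcal G_k$ meets only blocks that belong to the group of $k$ and have height at least $2\epsilon$. It meets each of them at most once. Thus (12) gives Hypothesis 2. By (13), the blocks of height $b\alpha_j$ contain $n_j\gtrsim V\Lambda\varphi(\alpha_j)$ points in total.

Put $\Omega^2=\sum_{j\leqslant J}\alpha_j^2\rho_j$ and $\rho=\sum_{j\leqslant J}\rho_j$. Then $\Omega\gtrsim\Psi_2$, and $\rho\lesssim1$ by (1). Spread uniformly over the $n_j$ points of height $b\alpha_j$ the mass
$$p_j=\frac{\alpha_j^2\rho_j}{2\Omega^2}+\frac{\rho_j}{2\rho}.$$
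These masses add up to one. Since $p_j\gtrsim\rho_j$ and $n_j/m\gtrsim\rho_j$, Inequality (11) gives
$$R_m(\mathcal F_{\mathcal G,\gamma})\gtrsim\sum_{j\leqslant J}\alpha_j\min\Big\{p_j,\sqrt{\frac{p_jn_j}m}\Big\}\gtrsim\sum_{j\leqslant J}\alpha_j\sqrt{p_j\rho_j}\gtrsim\Omega.\qquad\square$$

Specializing to polynomial growth determines the rate in all three cases of Theorem 1 of [2].

**Corollary 1.** *Assume Hypothesis 1 and $m\gamma^d\geqslant KC\ln(eC)$. Then, up to a factor depending only on $d$,*
$$R_m(\mathcal F_{\mathcal G,\gamma})\lesssim\begin{cases}\gamma^{1-d/2}\sqrt{\dfrac{KC\ln C}m},&\text{if }0<d<2,\\[3mm]\sqrt{\dfrac{KC}m\,\ln\Big(\dfrac{m\gamma^2}K\Big)\ln\Big(\dfrac{em\gamma^2}{KC\ln(eC)}\Big)},&\text{if }d=2,\\[3mm]\Big(\dfrac{KC\ln C}m\Big)^{1/d},&\text{if }d>2.\end{cases}$$
*If $K\geqslant\gamma^d$, each bound is attained up to such a factor, and for smaller $m$ so is the trivial bound $\gamma$.*

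*Proof.* Apply Theorem 1 with $\varphi(\epsilon)=\epsilon^{-d}$, $V=KC$ and $\Lambda=\ln(eC)$. For $d\neq2$, direct integration shows that $\Psi_2$ has the stated order and that $\Psi_1\lesssim\Psi_2$. For $d=2$, put $\ell=\ln(em\gamma^2/(V\Lambda))\geqslant1$. Then
$$\Psi_1=\tfrac12\sqrt{V/m}\,(1+\ell+\ln\Lambda),\qquad\Psi_2=\sqrt{V\Lambda\ell/(2m)}.$$
Their sum is of order $\sqrt{V\ell(\ell+\Lambda)/m}$, and $\ell+\Lambda\asymp\ln(m\gamma^2/K)$. Finally, $\Psi_2=\gamma/\sqrt2$ when $m\gamma^d<V\Lambda$. $\square$

The following table compares the orders of magnitude, for fixed $K$, $d$ and $\gamma$ and for $m\geqslant C^2$.

| | Theorem 1 of [2] | Theorem 3 of [3] | Corollary 1 (optimal) |
|---|---|---|---|
| $d<2$ | $\sqrt{C/m}\,\ln^{d+1/2}C$ | $\sqrt{C/m}\,\ln^{(d+1)/2}C$ | $\sqrt{C/m}\,\ln^{1/2}C$ |
| $d=2$ | $\sqrt{C/m}\,\ln^3C\,\ln^{3/2}m$ | $\sqrt{C/m}\,\ln C\,\ln^{3/2}m$ | $\sqrt{C/m}\,\ln m$ |
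| $d>2$ | $\sqrt C\,m^{-1/d}\ln^3C\,\ln^{1/2}m$ | $\sqrt C\,m^{-1/d}\ln^{2-d/2}C\,\ln^{1/2}m$ | $(C\ln C/m)^{1/d}$ |

Attias and Kontorovich [5] show that a maximum over $C$ classes increases the sum of their dimensions by a factor of order at most $\ln^{1+\delta}(CM_{\mathcal G}/\epsilon)$, at the price of a change of scale. They ask whether a factor of order $\ln C$ suffices. Theorem 1 goes beyond what such a factor would give through the entropy integral, in two respects.

First, for $d=2$, even a metric entropy of order $C\ln(C)\,\epsilon^{-2}$ leads only to $\sqrt{C\ln C/m}\,\ln m$ in the range of the table. This is also the order of Zhivotovskiy's bound for linear scores, quoted as Theorem 6 in [5]. The optimal rate is smaller by a factor $\sqrt{\ln C}$.

Second, for every exponent, $C$ and $\ln C$ are replaced by the total capacity $V$ and the entropy term $\Lambda$. For instance, if $K_k=K_1/k^2$, then $V\lesssim K_1$ and $\Lambda\lesssim1$, so the bound does not depend on $C$.

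## 4 Conclusion and future work

We have determined, up to constants, the worst-case Rademacher complexity of margin multi-category classifiers under any bound on the fat-shattering dimensions that satisfies (1). Estimating the scores costs an ordinary entropy integral. Identifying the best competitor costs a second term, which alone carries the logarithm of the number of categories and in which the scales add in squares.

The lower bounds use classes built for the purpose, so specific families such as multi-class support vector machines may have a smaller complexity. Two further questions are whether Condition (1) can be relaxed, and which aggregations of the scores other than the maximum obey the same formula.
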